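\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\title{Global Convergence of Noisy SGD on Nets of Any Depth\\ and the Exact Critical Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much weight decay is needed for Langevin training to converge at a rate independent of the net and of the data. We consider all nets in which a trained linear layer reads a representation of norm at most $B$. The layers producing that representation can have any depth, width and design. For every convex loss of at most quadratic growth, we compute the worst spectral gap over all such nets and all data, up to a factor of $6$. This reveals a critical regularization $\lambda_c$, which is $0$ for the logistic and cross-entropy losses and $B^2$ for the squared loss. Above $\lambda_c$, the relaxation time has an explicit bound that involves neither the size nor the smoothness of the net. Below $\lambda_c$, the worst relaxation time grows as a power of the Lipschitz constant of the representation, with the exact exponent $2(\lambda_c-\lambda)/(\lambda_c+\lambda)$. Above $\lambda_c$ we also prove global convergence of mini-batch SGD with added Gaussian noise from a Gaussian initialization, at a step-length determined by gradient statistics at initialization.
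\end{abstract}

\section{Introduction}

Training a neural net means minimizing a non-convex function of many variables, whose derivatives can grow exponentially with the depth. A common model of stochastic training is the equation
\begin{equation}\label{eq:sde}
d\theta_t=-\nabla\tilde L(\theta_t)\,dt+\sqrt s\,d\mathbf B_t ,
\end{equation}
where $\tilde L$ is the risk plus the penalty $\frac\lambda2|\theta|^2$ and $\mathbf B$ is a Brownian motion. Its equilibrium is the Gibbs measure $\mu_s\propto e^{-2\tilde L/s}$, which concentrates on the global minima as the temperature $s$ decreases. The rate of approach to equilibrium is the spectral gap $\lambda_s$ given by the Poincar\'e inequality for $\mu_s$ \citep{ssj}.

\citet{gjm} proved that $\lambda_s>0$ for the logistic loss on depth $2$ nets with a fixed outer layer, for any data and width, once $\lambda$ exceeds a width-independent threshold. \citet{gm} did the same for the squared loss. The first of these papers closes by asking how the Poincar\'e constant behaves, whether less regularization suffices, whether natural initializations are admissible, and what happens for other architectures. Behind these questions is a more basic one: \emph{is there a true critical regularization, above which training converges at a rate that the net and the data cannot spoil?}

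We answer this for all nets that end with a bounded representation followed by a trained linear layer. They include sigmoid and tanh nets of any depth, recurrent nets with a bounded state, and residual nets or transformers with a final normalization layer.

\begin{theorem}[Informal Statement of Theorems \ref{thm:gap} and \ref{thm:exp}]
Let the representation have norm at most $B$, and let the loss $\ell(z,y)$ be convex in the output $z$. The critical regularization is
\[
\lambda_c=B^2\,\limsup_{|z|\to\infty}\ \sup_y\frac{2\ell(z,y)}{|z|^2}.
\]
For $\lambda>\lambda_c$, the worst relaxation time $1/\lambda_s$ over all nets and data is finite, and an explicit formula gives it up to a factor of $6$. For $\lambda<\lambda_c$ it is infinite at every temperature. Among nets whose representation is $\Lambda$-Lipschitz in the weights, it then grows with exponent $2(\lambda_c-\lambda)/(\lambda_c+\lambda)$ in $\Lambda$.
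\end{theorem}

For the logistic loss, any positive regularization therefore suffices. For $s\le2$, every such net on every data distribution satisfies
\[
\lambda_s\ \ge\ \frac\lambda2\;4^{-1/s}\,e^{-B^2/(\lambda s)} .
\]
Theorem \ref{thm:sgd} turns such a bound into a guarantee for noisy mini-batch SGD. The results rest on the following observation.

\begin{lemma}[Informal Statement of Lemma \ref{lem:rough}]
Average $e^{2L/s}$ and $e^{-2L/s}$, where $L$ is the risk, over a Gaussian last layer. If both averages are bounded, then $\mu_s$ has a spectral gap, however irregularly the risk depends on the other layers.
\end{lemma}

\paragraph{Organization} Section \ref{sec:rel} reviews earlier work. Section \ref{sec:main} states the results, and Section \ref{sec:tools} collects the background. Sections \ref{sec:gap} and \ref{sec:exp} prove the two main theorems, and Section \ref{sec:conc} lists open questions. The appendices contain the explicit constants, the analysis of SGD and the remaining proofs.

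\section{Related Work}\label{sec:rel}

\paragraph{Review of the Villani Function Approach.} The proofs of \citet{gjm} and \citet{gm} verify that $|\nabla\tilde L|^2/s-\Delta\tilde L\to\infty$ at infinity. \citet{kjm} deduce guarantees for Langevin Monte Carlo on the same nets, stated in terms of the Poincar\'e constant. \citet{sun} treat one multi-head attention layer and low-rank adaptation of a shallow net. With a logarithmically amplified penalty, they bound the constant independently of some of the dimensions. These results concern shallow models and give sufficient conditions only.

\paragraph{Review of Results for Wide Nets.} For mean-field particle systems, which include suitably scaled depth $2$ nets, \citet{wang} and \citet{cnz} prove log-Sobolev inequalities uniformly in the width. The closest result to ours is that of \citet{tjb}, for deep fully connected classifiers with bounded smooth activations. They show that the Poincar\'e constant approaches the prior variance as the width grows. Their bound is sharper than ours where it applies, but it needs a width exponential in the depth, and its constants depend on the data. \citet{tsipory} avoid functional inequalities and prove convergence to a loss floor for wide deep nets under a separability condition on the inputs. We share with them the idea of controlling the dynamics through averages at initialization.

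\paragraph{Related Work on Functional Inequalities.} The analysis of \citet{rrt} assumes a Lipschitz gradient and dissipativity, and its general bound on the gap is exponential in the dimension. Bounded perturbations \citep{hs} and Lipschitz perturbations \citep{bp} of a Gaussian satisfy dimension-free log-Sobolev inequalities. Our risks are in general neither bounded nor Lipschitz, and Proposition \ref{prop:lsi} shows that they satisfy no uniform log-Sobolev inequality. Two-scale criteria \citep{govw} split the variables as we do, but they differentiate the conditional law and so pay for the Lipschitz constant of the net. Our use of a $\chi^2$ divergence to compare conditional means follows the treatment of mixtures by \citet{ccn}.

\paragraph{Related Work on Diffusion in Rough Potentials.} In one dimension, a rapidly oscillating potential $U$ slows diffusion by the factor $\langle e^{U}\rangle\langle e^{-U}\rangle$ \citep{lj,zwanzig}. Anomalous exponents appear when the first average diverges, and our exponent corresponds to that of the random barrier model \citep{abso}. These models suggested our examples. Our upper bounds show that no net of the class, in any dimension, is essentially slower than they are.

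\section{Setup and Main Results}\label{sec:main}

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\xi$ for a standard Gaussian vector of the appropriate dimension. Throughout, $B,\lambda,s>0$ and
\[
\beta=2/s,\qquad \tau=\sqrt{s/(2\lambda)} .
\]

\begin{definition}[\textbf{The Loss}]\label{def:loss}
A loss is a measurable function $\ell(z,y)$ of an output $z\in\R^k$ and a label $y$ which is convex in $z$ and satisfies $0\le\ell(z,y)\le C(1+|z|^2)$ for some constant $C$. We put
\[
c_\ell=\limsup_{|z|\to\infty}\ \sup_y\frac{2\ell(z,y)}{|z|^2},\qquad \lambda_c=c_\ell B^2 .
\]
\end{definition}

\begin{definition}[\textbf{Normalized Nets}]\label{def:net}
A normalized net is a map $x\mapsto A\varphi(W,x)$ with trainable weights $\theta=(A,W)\in\R^{k\times p}\times\R^N$. The representation $\varphi$ is measurable, is locally Lipschitz in $W$ uniformly in $x$, and satisfies $|\varphi|\le B$. Its sensitivity is $\sup_x\mathrm{Lip}(\varphi(\cdot,x))\in[0,\infty]$. For a distribution $\gD$ of labelled data, let
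\[
L(\theta)=\E_{(x,y)\sim\gD}\,\ell(A\varphi(W,x),y),\qquad \tilde L(\theta)=L(\theta)+\frac\lambda2|\theta|^2 .
\]
\end{definition}

The distribution $\gD$ can be empirical or a population. With the usual factor $1/\sqrt p$ before the output layer, $B=1$ for a last hidden layer of sigmoid or tanh gates. The same holds for a final LayerNorm or RMSNorm without trainable gain or shift.

\begin{definition}[\textbf{Worst Relaxation Time}]\label{def:T}
Let $\mu_s$ be the probability measure with density proportional to $e^{-\beta\tilde L}$. Let $\lambda_s$ be the largest constant such that $\lambda_s\Var_{\mu_s}(f)\le\frac s2\E_{\mu_s}|\nabla f|^2$ for all $f\in C_c^\infty$. For fixed $\ell,B,\lambda,s$, let $T(\Lambda)$ be the supremum of $1/\lambda_s$ over all $p$, $N$, $\gD$ and all normalized nets of sensitivity at most $\Lambda$.
\end{definition}

Thus $T(\infty)$ is the supremum over all normalized nets. It is governed by two Gaussian integrals over $\R^k$:
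\begin{equation}\label{eq:K}
K_+(y)=\E\,e^{\beta\ell(\tau B\xi,y)},\qquad K_-(y)=\sup_{0\le r\le B}\E\,e^{-\beta\ell(\tau r\xi,y)},\qquad K=\sup_yK_+(y)K_-(y)\in[1,\infty].
\end{equation}

\begin{theorem}[\textbf{The Worst Spectral Gap Over All Nets and Data}]\label{thm:gap}
For every loss and all $B,\lambda,s>0$,
\[
\frac{K}{3\lambda}\ \le\ T(\infty)\ \le\ \frac{2K}{\lambda}.
\]
If $\lambda>\lambda_c$, then $K<\infty$. In that case, for every normalized net and every $\gD$, the solution of (\ref{eq:sde}) with $\theta_0\sim\mathcal N(0,\tau^2I)$ satisfies $\chi^2(\mathrm{Law}(\theta_t)\,\|\,\mu_s)\le Ke^{-\lambda t/K}$.
\end{theorem}

\begin{theorem}[\textbf{The Exact Exponent Below the Critical Regularization}]\label{thm:exp}
For every loss and all $B,\lambda,s>0$,
\[
\limsup_{\Lambda\to\infty}\frac{\log T(\Lambda)}{\log\Lambda}=\frac{2\,(\lambda_c-\lambda)_+}{\lambda_c+\lambda}.
\]
In particular $T(\infty)=K=\infty$ for $\lambda<\lambda_c$. For the squared loss the $\limsup$ is a limit.
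\end{theorem}

The following values are computed in Appendix \ref{app:K}.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcl}
\hline
Loss & $\lambda_c$ & The constant $K$\\
\hline
Logistic, $s\le2$ & $0$ & $4^{-1/s}e^{B^2/(\lambda s)}\le K\le4^{1/s}e^{B^2/(\lambda s)}$\\
Cross-entropy with $k$ classes, $s\le2$ & $0$ & $K\le k^{2/s}e^{2B^2/(\lambda s)}$\\
$\frac12(z-y)^2$ with $|y|\le B_y$ & $B^2$ & $K\le\sqrt{\frac{\lambda}{\lambda-B^2}}\,\exp\frac{\lambda B_y^2}{s(\lambda-B^2)}$ if $\lambda>B^2$, otherwise $K=\infty$\\
\hline
\end{tabular}
\end{center}

Four comments help to interpret these theorems. \emph{Firstly,} the upper bound in Theorem \ref{thm:gap} does not involve the depth, the widths, the input dimension, the sample size or any derivative of $\varphi$. For the logistic loss it is exponential in $1/s$, and the lower bound shows that no guarantee for the whole class can improve on it by more than a factor of $6$.

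\emph{Secondly,} both lower bounds hold already for one data point and a net with one hidden weight followed by a trainable piecewise linear spline. They are statements about the worst architecture, and a particular architecture may be much faster.

\emph{Thirdly,} the transition at $\lambda_c$ is not caused by spurious minima. It occurs for the squared loss with the single label $y=0$. There $\tilde L$ decreases along the path that first shrinks $A$ to $0$ and then shrinks $W$ to $0$, so its only local minimum is the origin.

\emph{Finally,} the Poincar\'e inequality in Theorem \ref{thm:gap} cannot be upgraded to a log-Sobolev inequality.

\begin{proposition}\label{prop:lsi}
Suppose that $\ell(\cdot,y)$ is non-constant for some $y$. Then for all $B,\lambda,s>0$, there is no finite $C$ such that $\mathrm{Ent}_{\mu_s}(f^2)\le C\,\E_{\mu_s}|\nabla f|^2$ holds for all normalized nets, all $\gD$ and all $f\in C_c^\infty$.
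\end{proposition}

\subsection{Global Convergence of Noisy Mini-Batch SGD}

\begin{definition}[\textbf{Constant Step-Size Noisy SGD}]\label{def:sgd}
For a step-length $0<\eta\le1/(2\lambda)$, draw $\theta^0\sim\mathcal N(0,\tau^2I)$ and iterate
\[
\theta^{j+1}=(1-\eta\lambda)\theta^j-\eta\,g_j+\sigma_\eta\,\xi_j,\qquad \sigma_\eta^2=s\eta(1-\eta\lambda/2).
\]
Here the $\xi_j$ are independent standard Gaussian vectors, and $g_j$ is the average gradient of the loss at $\theta^j$ over $b\ge1$ fresh independent samples from $\gD$.
\end{definition}

The Gaussian noise is part of the algorithm, and we make no claim about SGD without it. Different initial variances for different layers can be absorbed into $\varphi$ and $B$ as fixed multipliers. The step-length will depend on three averages at initialization:
\[
L_0=\E L(\theta^0),\qquad G^4=\E\,\big|\nabla_\theta\,\ell(A\varphi(W,x),y)\big|^4_{\theta=\theta^0},\qquad
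\omega(\eta)=\E\,\big|\nabla L(\theta^0)-\nabla L\big((1-\eta\lambda)\theta^0+\sigma_\eta\xi\big)\big|^2 .
\]
We compare the output with the global infimum of the smoothed regularized risk,
\[
\tilde L^*_s=\inf_\theta\Big\{\E\,L(\theta+\tau\xi)+\frac\lambda2|\theta|^2\Big\}.
\]

\begin{theorem}[\textbf{Global Convergence at Any Depth, Width and Data}]\label{thm:sgd}
There is a universal $c>0$ with the following property. Let $\lambda>\lambda_c$, $0<\epsilon\le1/2$ and $t_*=\frac{2K}{\lambda}\log\frac K\epsilon$. Take any normalized net and any $\gD$ with $G<\infty$. Suppose that
\begin{equation}\label{eq:step}
\omega(\eta)+\frac{\eta G^4}{s}\ \le\ \frac{c\,s\,\epsilon^6e^{-\beta L_0}}{K^3t_*},
\end{equation}
which holds for all small enough $\eta$. After $j_*=\lceil t_*/\eta\rceil$ steps, the law of $\theta^{j_*}$ is within $\epsilon$ of $\mu_s$ in total variation. Each of the following then holds with probability at least $1-2\epsilon$, where $D=kp+N$:
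\[
L(\theta^{j_*})\le\tilde L^*_s+\frac s2\log\frac1\epsilon,\qquad\qquad
\tilde L(\theta^{j_*})\le\tilde L^*_s+s\log\frac e\epsilon+\frac{sD}2\log(2+\beta\tilde L^*_s).
\]
\end{theorem}

Dominated convergence gives $\limsup_{s\to0}\tilde L_s^*\le\inf\tilde L$. So the global minimum is reached to any accuracy by taking $s$ small, and how small does depend on the net. ReLU gates are allowed. If $L$ is $C^2$, then $\omega(\eta)\le\eta s\,\E|\nabla^2L(\theta^0)|^2$. At fixed $\ell,B,\lambda,s$, the number of steps is then polynomial in $1/\epsilon$, $G$ and $\E|\nabla^2L(\theta^0)|^2$. When $\gD$ is a population, the theorem bounds the test risk of online SGD.

\subsection{Nets with a Fixed Outer Layer or Without Normalization}

The method also covers the architecture of \citet{gjm}, which is the case $\varphi(W,x)=x$ below, and all of its deep versions.

\begin{corollary}\label{cor:fixed}
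Consider the logistic loss on $x\mapsto a^\top\sigma(A\varphi(W,x))$. Here $a\in\R^k$ is fixed, $\varphi$ is as in Definition \ref{def:net}, and $\sigma$ is the sigmoid or tanh with $|\sigma'|\le M_D$. Put $\rho=M_D|a|B\sqrt{2/(\lambda s)}$. For all data and all $\lambda,s>0$, we have $\lambda_s\ge\frac\lambda2e^{-2\rho^2-6\rho}$.
\end{corollary}

For SGD, it is enough that the representation is bounded with high probability at initialization.

\begin{corollary}\label{cor:clip}
Drop the condition $|\varphi|\le B$, and let $\bar\varphi$ be the projection of $\varphi$ onto the ball of radius $B$. Let $\eta$, $j_*$ and $L_0$ be as in Theorem \ref{thm:sgd} applied to $\bar\varphi$. Suppose that $\Pr(|\varphi(W^0,x)|\ge B)\le\epsilon^3e^{-\beta L_0}/(2Kbj_*)$. Then the runs of SGD on $\varphi$ and on $\bar\varphi$, driven by the same randomness, coincide for $j_*$ steps with probability at least $1-2\epsilon$.
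\end{corollary}

\section{Overview of the Tools}\label{sec:tools}

We use the following standard facts \citep{bgl,fot}.

\begin{enumerate}
\item[(F1)] Since $\tilde L$ is locally Lipschitz and $\mu_s$ is finite, (\ref{eq:sde}) defines a non-explosive diffusion that is reversible for $\mu_s$, with Dirichlet form $\frac s2\E_{\mu_s}|\nabla f|^2$. Its $\chi^2$ divergence from $\mu_s$ contracts by the factor $e^{-2\lambda_st}$. At stationarity, $\E|f(\theta_t)-f(\theta_0)|^2\le st\,\E_{\mu_s}|\nabla f|^2$.
\item[(F2)] Write $C_P(\mu)$ for the least $C$ with $\Var_\mu f\le C\,\E_\mu|\nabla f|^2$, and $\gamma$ for the standard Gaussian measure in any dimension. If $\mu\propto e^{-U}\gamma$ with $U$ convex, then $C_P(\mu)\le1$.
\item[(F3)] Poincar\'e and log-Sobolev inequalities extend from $C_c^\infty$ to bounded locally Lipschitz functions, by truncation and mollification.
\end{enumerate}

In Sections \ref{sec:gap} and \ref{sec:exp} we rescale by writing $(A,W)=\tau(u,w)$, and we put
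\[
F(u,w)=\beta L(\tau u,\tau w)\ge0,\qquad d\nu=e^{-F}\,d\gamma(u)\,d\gamma(w).
\]
The Gibbs measure becomes the normalization $\mu$ of $\nu$. Since $\beta\tau^2=1/\lambda$, we have
\begin{equation}\label{eq:scale}
\lambda_s=\lambda/C_P(\mu).
\end{equation}
Let $\E_u$ denote expectation over $u\sim\gamma$. Let $Z(w)=\E_ue^{-F(u,w)}$, and let $\mu_w=e^{-F(\cdot,w)}\gamma/Z(w)$ be the conditional law of $u$. As $F$ is convex in $u$, (F2) gives $C_P(\mu_w)\le1$. For $f\in C_c^\infty$, let $m(w)$ and $v(w)$ be the mean and variance of $f(\cdot,w)$ under $\mu_w$. For every constant $c$,
\begin{equation}\label{eq:split}
\int(f-c)^2\,d\nu=\int Z\,\big[v+(m-c)^2\big]\,d\gamma(w).
\end{equation}

The difficulty is that $m$ can be as rough as the net, because $\mu_w$ changes quickly with $w$. In both upper bounds we never differentiate $m$. We construct a nearby function $g$ with a controlled gradient, and apply the Gaussian Poincar\'e inequality to $g$.

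\section{Proof of Theorem \ref{thm:gap}}\label{sec:gap}

\subsection{The Upper Bound}

\begin{lemma}\label{lem:rough}
Let $F$ be any continuous function. Suppose that for all $w$ we have $Z(w)\le\bar Z$, $\E_ue^{F(u,w)}\le\bar R$ and $C_P(\mu_w)\le C_0$, where $C_0\ge1$. Then $C_P(\mu)\le2C_0\bar Z\bar R$.
\end{lemma}

\begin{proof}
Let $g(w)=\E_uf(u,w)$ and $c=\int g\,d\gamma$. The density of $\gamma$ with respect to $\mu_w$ is $Ze^F$. Under $\mu_w$ it has mean $1$ and second moment $Z\,\E_ue^F\le\bar Z\bar R$. Since $g-m$ is the covariance of $f$ with this density,
\[
(g-m)^2\le(\bar Z\bar R-1)\,v .
\]
The measure defining $g$ does not depend on $w$. Hence, by Cauchy--Schwarz,
\[
|\nabla g|^2=|\E_u\nabla_wf|^2\le\bar R\;\E_u\big[|\nabla_wf|^2e^{-F}\big].
\]
Insert $(m-c)^2\le2(m-g)^2+2(g-c)^2$ into (\ref{eq:split}). The Poincar\'e inequalities for $\mu_w$ and $\gamma$ give
\begin{align*}
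\int(f-c)^2d\nu&\le(2\bar Z\bar R-1)\int Zv\,d\gamma+2\bar Z\int|\nabla g|^2d\gamma\\
&\le(2\bar Z\bar R-1)\,C_0\int|\nabla_uf|^2d\nu+2\bar Z\bar R\int|\nabla_wf|^2d\nu .
\end{align*}
Dividing by the total mass of $\nu$ proves the lemma.
\end{proof}

Assume $K<\infty$. For fixed $w$ and $x$, the output $\tau u\varphi$ has the law of $\tau r\xi$ with $r=|\varphi|\le B$. The function $r\mapsto\E e^{\beta\ell(\tau r\xi,y)}$ is even and convex, so on $[0,B]$ it is largest at $B$. The functional $X\mapsto\log\E_ue^X$ is convex by H\"older's inequality, and $F$ is an average over the data. Therefore
\[
\log\E_ue^{\pm F(u,w)}\le\E_{\gD}\log\E_ue^{\pm\beta\ell(\tau u\varphi,y)}\le\E_\gD\log K_\pm(y).
\]
The right sides do not depend on $w$, and their sum is at most $\log K$. So Lemma \ref{lem:rough} applies with $\bar Z\bar R\le K$ and $C_0=1$, and (\ref{eq:scale}) gives $\lambda_s\ge\lambda/(2K)$. Moreover,
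\begin{equation}\label{eq:warm}
\int\Big(\frac{d\gamma}{d\mu}\Big)^2d\mu=\int e^{-F}d\gamma\int e^{F}d\gamma\le K .
\end{equation}
Together with (F1), this gives the bound on $\chi^2$.

If $\lambda>\lambda_c$, choose $c'>c_\ell$ with $c'B^2<\lambda$. Then $\beta\ell(\tau B\xi,y)\le\frac{c'B^2}{2\lambda}|\xi|^2+C$ uniformly in $y$, so $K<\infty$.

\subsection{A Family of Slow Nets}

Let $\bar\Phi$ be the upper tail function of the standard Gaussian on $\R$. The next lemma supplies the lower bounds in both theorems.

\begin{lemma}\label{lem:test}
Fix integers $n\ge2$ and $J\ge1$, a number $r\in[0,B]$ and a label $y$. Put $U(z)=\beta\ell(\tau Bz,y)$. There is a normalized net with $N=1$, $p=n$, one data point and sensitivity at most $8BnJ/\tau$, which has the following property.

Let $\psi:\R^k\to(0,\infty)$ be locally Lipschitz, bounded, and bounded away from zero. Let $S'$ be a sum of $n-1$ independent copies of $\psi(\xi)$. Then some bounded locally Lipschitz $f$ satisfies
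\begin{align}
\int|\nabla f|^2d\nu&\le\frac{\E[S'^{-2}]}{\sqrt{2\pi}}\Big(\frac{16}7\,n^2\,\E\big[\psi(\xi)^2e^{-U(\xi)}\big]+\frac{8n}{J^2}\,\E|\nabla\psi(\xi)|^2\Big),\label{eq:energy}\\
\inf_c\int(f-c)^2d\nu&\ge2\,\bar\Phi\Big(1+\frac2{nJ}\Big)\,\E\,e^{-\beta\ell(\tau r\xi,y)}.\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
\emph{The net.} The data point has label $y$, and we describe $\varphi$ as a function of $w\in\R$. Cut $[-1,1]$ into $J$ equal blocks, and each block into $n$ cells of length $\delta=2/(nJ)$. Call the middle $7/8$ of a cell its plateau. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\R^n$. On the $i$-th cell of every block, let $\varphi$ equal $B\mathbf e_i$ on the plateau, vanish at the endpoints, and be linear in between. For $|w|\ge1$, let $\varphi=r\min\{1,(|w|-1)/\delta\}\,\mathbf e_1$.

This map is $8BnJ$-Lipschitz in $w=W/\tau$. On an $i$-th plateau we have $F=U(u_i)$, where $u_1,\dots,u_n$ are the columns of $u$.

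\emph{The test function.} Let $\psi_i=\psi(u_i)$ and $S=\sum_i\psi_i$. Set $f=-1$ for $w\le-1$. Across each $i$-th plateau, let $f$ increase linearly in $w$ by $2\psi_i/(JS)$. Elsewhere let it be locally constant in $w$. Each block contributes $2/J$, so $f=1$ for $w\ge1$. Integrating over $|w|\ge1+\delta$ and using $(1-c)^2+(1+c)^2\ge2$ gives (\ref{eq:var}).

A plateau has length $7/(4nJ)$, so
\[
\int|\partial_wf|^2e^{-F}\,dw=J\sum_i\Big(\frac{2\psi_i}{JS}\Big)^2\frac{4nJ}7\,e^{-U(u_i)}=\frac{16n}7\sum_i\frac{\psi_i^2e^{-U(u_i)}}{S^2}.
\]
Within a block, $f$ is a constant plus $\frac2J\sum_it_i(w)\psi_i/S$ with $t_i(w)\in[0,1]$. Its derivative in $\psi_i$ is at most $2/(JS)$ in absolute value. Also $\nabla_uf=0$ for $|w|\ge1$. Hence
\[
\int|\nabla_uf|^2e^{-F}\,dw\le\frac8{J^2}\sum_i\frac{|\nabla\psi(u_i)|^2}{S^2}.
\]
In the $i$-th term of each sum, bound $S$ below by $S-\psi_i$, which is independent of $u_i$ and has the law of $S'$. Take $\E_u$, and bound the Gaussian density of $w$ by $(2\pi)^{-1/2}$. This gives (\ref{eq:energy}).
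\end{proof}

\subsection{The Lower Bound}

Apply Lemma \ref{lem:test} with $J=1$ and $\psi=\min\{e^U,Q\}$, where $Q>1$. Then $1\le\psi\le Q$ and $\psi^2e^{-U}\le\psi$. A convex function between $0$ and $C(1+|z|^2)$ has slope $O(1+|z|)$, so $\E|\nabla\psi|^2<\infty$. The law of large numbers and bounded convergence give $n^2\,\E[S'^{-2}]\to(\E\psi)^{-2}$. Dividing (\ref{eq:energy}) by (\ref{eq:var}), we obtain
\[
\limsup_{n\to\infty}\frac1{C_P(\mu)}\le\frac{8}{7\sqrt{2\pi}\,\bar\Phi(1)}\cdot\frac1{\E\psi(\xi)\;\E e^{-\beta\ell(\tau r\xi,y)}} .
\]
The first factor is less than $2.88$. As $Q\to\infty$, $\E\psi$ increases to $K_+(y)$. Optimizing over $r$ and $y$ gives $\lambda T(\infty)\ge K/3$, also when $K=\infty$. This completes the proof of Theorem \ref{thm:gap}. \qed

\section{Proof of Theorem \ref{thm:exp}}\label{sec:exp}

\subsection{The Upper Bound}

Below $\lambda_c$ the average $\E_ue^F$ can be infinite, and only a fractional moment is available. We then average over those last layers that meet no high barrier along a given short curve of hidden weights. This set depends on the curve, so $g$ has to be constructed indirectly.

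\begin{lemma}\label{lem:frac}
Let $F\ge0$ be continuous, with $C_P(\mu_w)\le1$ for all $w$. Let $q\in(0,1)$ and $M,\Lambda\ge1$. Suppose that every polygonal curve $\Gamma$ in $\R^N$, of length $|\Gamma|\ge0$, satisfies
\begin{equation}\label{eq:sup}
\E_u\sup_{w\in\Gamma}e^{qF(u,w)}\le M(1+\Lambda|\Gamma|).
\end{equation}
Then $C_P(\mu)\le660\,(12M)^{1/q}\,\Lambda^{2(1-q)/(1+q)}$.
\end{lemma}

\begin{proof}
Put $\delta=\Lambda^{-(1-q)/(1+q)}\le1$. Then $\Lambda\delta\ge1$ and $(\Lambda\delta)^{(1-q)/q}=\delta^{-2}$. For $f\in C_c^\infty$, define
\[
I(w)=\Big(\E_u\big[|\nabla f(u,w)|^2e^{-F(u,w)}\big]\Big)^{1/2}.
\]
This function is bounded and continuous, and $\int I^2d\gamma=\int|\nabla f|^2d\nu$. The conditional Poincar\'e inequality gives
\begin{equation}\label{eq:cond}
\E_u\big[(f-m)^2e^{-F}\big]=Zv\le I^2 .
\end{equation}

\emph{Step I: short curves.} Let $\Gamma$ join $w$ to $w'$ with $|\Gamma|\le\delta$. Let $\mathcal G$ be the set of $u$ satisfying
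\[
e^{qF(u,w)}\le6M,\qquad e^{qF(u,w')}\le6M,\qquad\sup_\Gamma e^{qF(u,\cdot)}\le12M\Lambda\delta .
\]
By (\ref{eq:sup}) and Markov's inequality, each condition fails with probability at most $1/6$. So $\gamma(\mathcal G)\ge1/2$. At the two endpoints, $\E_u[e^F1_{\mathcal G}]\le(6M)^{1/q}$. At every point of $\Gamma$,
\[
\E_u[e^F1_{\mathcal G}]\le(12M\Lambda\delta)^{(1-q)/q}\,\E_ue^{qF}\le(12M)^{1/q}\,\delta^{-2}.
\]
With integrals along curves taken in arc length, every $u$ satisfies
\[
|m(w)-m(w')|\le|m(w)-f(u,w)|+\int_\Gamma|\nabla_wf(u,\cdot)|+|f(u,w')-m(w')| .
\]
Integrate this over $u\in\mathcal G$. Apply Cauchy--Schwarz with the weights $e^{\pm F}$ to each term, and use (\ref{eq:cond}) at the endpoints. With $C_1=2(12M)^{1/(2q)}$, the result is
\begin{equation}\label{eq:short}
|m(w)-m(w')|\le C_1\Big(I(w)+I(w')+\frac1\delta\int_\Gamma I\Big).
\end{equation}

\emph{Step II: all curves.} If $|\Gamma|>\delta$, cut $\Gamma$ into consecutive arcs $\Gamma_i$ with lengths in $[\delta/4,\delta/2]$. Choose $w_i\in\Gamma_i$ with $I(w_i)\le\frac4\delta\int_{\Gamma_i}I$. Consecutive points of the list $w,w_1,w_2,\dots,w'$ are at most $\delta$ apart along $\Gamma$. Sum (\ref{eq:short}) over these pairs. Each $I(w_i)$ occurs twice, so for curves of any length,
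\begin{equation}\label{eq:long}
|m(w)-m(w')|\le C_1I(w)+C_1I(w')+\frac{9C_1}\delta\int_\Gamma I .
\end{equation}

\emph{Step III: a regular function near $m$.} Let $d(w,w')$ be the infimum of the last term of (\ref{eq:long}) over polygonal curves from $w$ to $w'$. This is a pseudometric. As in the extension formula of \citet{mcshane}, define
\[
g(w)=\inf_{w'}\big\{m(w')+C_1I(w')+d(w,w')\big\}.
\]
Taking $w'=w$ gives $g\le m+C_1I$, and (\ref{eq:long}) gives $g\ge m-C_1I$. Also $|g(w)-g(w')|\le d(w,w')$. Since $I$ is bounded and continuous, $g$ is Lipschitz, with $|\nabla g|\le9C_1I/\delta$ almost everywhere.

Take $c=\int g\,d\gamma$ in (\ref{eq:split}). Using $Z\le1$, (\ref{eq:cond}) and the Gaussian Poincar\'e inequality,
\[
\int(f-c)^2d\nu\le\int\big[I^2+2(m-g)^2+2(g-c)^2\big]d\gamma\le\big(1+2C_1^2+162\,C_1^2\delta^{-2}\big)\int|\nabla f|^2d\nu .
\]
The constant is at most $165\,C_1^2\delta^{-2}$, as claimed.
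\end{proof}

We now verify (\ref{eq:sup}) for a net of sensitivity at most $\Lambda$, where $\Lambda\ge1$. Fix $q\in(0,1)$ with $q\lambda_c<\lambda$, and $c'>c_\ell$ with $qc'B^2<\lambda$. The function $\Psi_y(z)=e^{q\beta\ell(\tau z,y)}$ and its local Lipschitz constant are both at most
\[
H(z)=C(1+|z|)\,e^{qc'|z|^2/(2\lambda)},
\]
uniformly in $y$. By the choice of $c'$, we have $\E H(B\xi)^{1+\iota}<\infty$ for some $\iota>0$.

Parametrize $\Gamma$ by arc length, and put $\varphi_t=\varphi(\tau\Gamma(t),x)$. This is $\tau\Lambda$-Lipschitz in $t$, and
\[
\sup_t\Psi_y(u\varphi_t)\le H(u\varphi_0)+\int_0^{|\Gamma|}H(u\varphi_t)\,|u\dot\varphi_t|\,dt .
\]
Here $u\varphi_t$ and $u\dot\varphi_t$ are centered isotropic Gaussian vectors in $\R^k$, with coordinate standard deviations at most $B$ and $\tau\Lambda$. By H\"older's inequality, the right side has expectation at most $M(1+\Lambda|\Gamma|)$, where $M$ depends only on $\ell,B,\lambda,s,q$. Jensen's inequality gives $e^{qF(u,\Gamma(t))}\le\E_\gD\Psi_y(u\varphi_t)$, and (\ref{eq:sup}) follows.

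Thus $T(\Lambda)=O(\Lambda^{2(1-q)/(1+q)})$. Letting $q$ increase to $\min\{1,\lambda/\lambda_c\}$ proves the upper bound.

\subsection{The Lower Bound}

The net $\varphi=0$ shows that $T(\Lambda)\ge1/\lambda$, which settles the case $\lambda\ge\lambda_c$. So let $\kappa=\lambda_c/\lambda>1$. Take a sequence of pairs $(z,y)$ with $|z|\to\infty$ and $\ell(z,y)\ge(c_\ell-o(1))|z|^2/2$. All limits below are along this sequence. Put
\[
h=|z|/(\tau B),\qquad P=e^{h^2/2}.
\]
Eventually $\ell(z,y)>\ell(0,y)$, so $\ell(\cdot,y)$ has a non-zero subgradient at $z$. Let $\mathbf v$ be the unit vector in its direction. If $\langle\zeta,\mathbf v\rangle\ge h$, then $\langle\tau B\zeta-z,\mathbf v\rangle\ge0$. Convexity then gives
\begin{equation}\label{eq:wall}
e^{-U(\zeta)}\le e^{-\beta\ell(z,y)}\le P^{-\kappa+o(1)} .
\end{equation}
Apply Lemma \ref{lem:test} with $r=0$ and
\[
\psi(\zeta)=P^{-\kappa}+\min\{1,(\langle\zeta,\mathbf v\rangle-h)_+\},\qquad n=1+\Big\lceil\frac{\kappa h^2}{\bar\Phi(h+1)}\Big\rceil=P^{1+o(1)},\qquad J=\lceil P^{(\kappa-1)/2}\rceil .
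\]
Each summand of $S'$ is at least $1$ with probability at least $\bar\Phi(h+1)$, and $S'\ge P^{-\kappa}$ always. Therefore
\[
\E[S'^{-2}]\le1+P^{2\kappa}e^{-(n-1)\bar\Phi(h+1)}\le2 .
\]
Since $\bar\Phi(h)\le1/P$, we have $\E|\nabla\psi|^2\le1/P$. By (\ref{eq:wall}),
\[
\E[\psi^2e^{-U}]\le2P^{-2\kappa}+2P^{-1-\kappa+o(1)}=P^{-1-\kappa+o(1)} .
\]
Both terms in (\ref{eq:energy}) are thus at most $P^{1-\kappa+o(1)}$. The right side of (\ref{eq:var}) stays bounded away from zero, because $\ell(0,y)$ is bounded. The sensitivity is at most $\Lambda=8BnJ/\tau=P^{(\kappa+1)/2+o(1)}$. Hence
\[
\lambda T(\Lambda)\ge P^{\kappa-1-o(1)}=\Lambda^{2(\kappa-1)/(\kappa+1)-o(1)},
\]
which is the claimed exponent. For the squared loss every large $h$ can be used. Since $T$ is non-decreasing, the $\limsup$ is then a limit. \qed

\begin{remark}
Both upper bounds remain valid when $\mu_s$ is conditioned on $W$ lying in an open convex set, with $B$ and $\Lambda$ measured on that set. Indeed, the conditioned Gaussian still has $C_P\le1$, and the curves can be taken inside the set. This covers deep nets whose sensitivity is finite only under bounds on the operator norms of their layers.
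\end{remark}

\section{Conclusion}\label{sec:conc}

A critical regularization of the kind suggested by \citet{gjm} exists for the class of all normalized nets. Its value is set by the growth of the loss and the norm of the last hidden representation. Above it, neither size nor roughness can slow Langevin training beyond an explicit bound. Below it, roughness costs a power of the sensitivity, with an exponent that we have identified exactly.

Several questions remain. Our slow nets use a spline, and we do not know the critical value for the subclass of fully connected tanh nets with all weights trained. For ReLU nets without normalization, Corollary \ref{cor:clip} controls SGD, but we have no width-free spectral gap on the whole parameter space. It would also be valuable to find conditions on the data under which the exponential dependence on $1/s$ disappears at every depth, and conditions under which mini-batch noise alone can replace the added Gaussian noise.

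\appendix

\section{Computing the Constant $K$}\label{app:K}

The logistic and cross-entropy losses grow linearly, so $c_\ell=0$. The squared loss with bounded labels has $c_\ell=1$. In all cases $e^{-\beta\ell(0,y)}\le K_-(y)\le1$. Let $z=\tau B\xi$, and note that $\beta^2\tau^2B^2/2=B^2/(\lambda s)$.

For the logistic loss with $\beta\ge1$, we have $e^{-\beta yz}\le(1+e^{-yz})^\beta\le2^{\beta-1}(1+e^{-\beta yz})$. Hence $e^{B^2/(\lambda s)}\le K_+\le2^\beta e^{B^2/(\lambda s)}$. Also $K_-\ge2^{-\beta}$, and $2^\beta=4^{1/s}$.

For cross-entropy with $\beta\ge1$, we have $(\sum_ie^{z_i-z_y})^\beta\le k^{\beta-1}\sum_ie^{\beta(z_i-z_y)}$. Hence $K_+\le k^\beta e^{2B^2/(\lambda s)}$.

For the squared loss, put $\kappa=B^2/\lambda$. Completing the square gives $K_+(y)=(1-\kappa)^{-1/2}\exp\frac{y^2}{s(1-\kappa)}$ if $\kappa<1$. The integral diverges if $\kappa\ge1$.

\section{Proof of Theorem \ref{thm:sgd}}\label{app:sgd}

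We work in the original coordinates. Put $\gamma_\tau=\mathcal N(0,\tau^2I)$ and $Z_*=\int e^{-\beta L}d\gamma_\tau$. Then $\mu_s\le\gamma_\tau/Z_*$, and $Z_*\ge e^{-\beta L_0}$ by Jensen's inequality. The iterates have densities, so the gradients of the locally Lipschitz sample losses exist almost surely and have mean $\nabla L$.

Define $h$ by $e^{-\lambda h}=1-\eta\lambda$. Then $\eta\le h\le2\eta$ and $t_*\le j_*h\le4t_*$. We compare three transition kernels:
\begin{itemize}
\item $P_\theta$, the law of (\ref{eq:sde}) at time $h$ started from $\theta$;
\item $N_\theta=\mathcal N\big((1-\eta\lambda)\theta-\eta\nabla L(\theta),\sigma_\eta^2I\big)$, which is the same law with $\nabla L$ frozen at $\theta$;
\item $Q_\theta$, the law of one step of SGD from $\theta$.
\end{itemize}
We use the Hellinger distance, $\mathsf H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. It satisfies $\mathsf H^2\le\min\{\TV,\KL/2,\chi^2/2\}$ and $\TV\le\sqrt2\,\mathsf H$.

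\subsection*{Step I: Freezing the Gradient}

Expand $\nabla L=\sum_iV_i$ into Hermite components of degree $i$ in $L^2(\gamma_\tau)$, with norm $\|\cdot\|$. Then
\[
\omega(\eta)=2\sum_i(1-e^{-\lambda hi})\|V_i\|^2,\qquad \tau^2\|\nabla V_i\|^2=i\|V_i\|^2 .
\]
This shows that $\omega(\eta)\to0$ as $\eta\to0$. Since $1-e^{-\lambda hi}\le i\eta\lambda$, it also gives $\omega(\eta)\le\eta s\|\nabla^2L\|^2$ when $L$ is $C^2$.

Let $V^-$ be the sum of the components of degree at most $1/(\lambda h)$, and let $V^+=\nabla L-V^-$. From $1-e^{-x}\ge\frac12\min\{x,1\}$ we get
\[
\omega(\eta)\ge\tfrac{sh}2\|\nabla V^-\|^2+\|V^+\|^2 .
\]
Consider the stationary diffusion and $t\le h$. Apply (F1) to $V^-$ and the triangle inequality to $V^+$. Using $\mu_s\le\gamma_\tau/Z_*$,
\[
\E|\nabla L(\theta_t)-\nabla L(\theta_0)|^2\le\frac{2sh\|\nabla V^-\|^2+8\|V^+\|^2}{Z_*}\le\frac{8\omega(\eta)}{Z_*}.
\]
Girsanov's entropy bound, used as in \citet{rrt}, now gives
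\begin{equation}\label{eq:girs}
\int\KL(P_\theta\|N_\theta)\,d\mu_s\le\frac1{2s}\int_0^h\E|\nabla L(\theta_t)-\nabla L(\theta_0)|^2dt\le\frac{4h\,\omega(\eta)}{sZ_*}.
\end{equation}

\subsection*{Step II: Mini-Batch Noise}

The first-order effect of this noise cancels, as in \citet{dnr}. After an affine change of variables, $N_\theta$ is the law of $\xi$ and $Q_\theta$ is the law of $\xi+\zeta$. Here $\zeta=-\eta(g-\nabla L(\theta))/\sigma_\eta$, with $g$ the mini-batch gradient, is centered and independent of $\xi$. Since $\sigma_\eta^2\ge3s\eta/4$,
\[
\int\E|\zeta|^4d\mu_s\le\frac{29\,\eta^2G^4}{s^2Z_*}.
\]
Let $\zeta'=\zeta1_{|\zeta|\le1}$, let $\zeta''$ be an independent copy of $\zeta'$, and let $Q'_\theta$ be the law of $\xi+\zeta'$. Then $\TV(Q_\theta,Q_\theta')\le\E|\zeta|^4$ and $|\E\zeta'|\le\E|\zeta|^2$. As $e^x\le1+x+x^2$ on $[-1,1]$,
\[
\chi^2(Q'_\theta\|N_\theta)=\E e^{\langle\zeta',\zeta''\rangle}-1\le|\E\zeta'|^2+(\E|\zeta|^2)^2\le2\,\E|\zeta|^4 .
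\]
Combine these bounds with (\ref{eq:girs}) through the triangle inequality for $\mathsf H$. This gives
\[
\Sigma:=j_*\int\mathsf H^2(P_\theta,Q_\theta)\,d\mu_s\le\frac{700\,t_*}{sZ_*}\Big(\omega(\eta)+\frac{\eta G^4}s\Big)\le\Big(\frac{\epsilon^2}{12K}\Big)^3,
\]
where the last inequality is (\ref{eq:step}) with $c=1/(700\cdot12^3)$.

\subsection*{Step III: Comparing Paths}

We use the Hellinger process \citep{js}. Let $\mathbf P$ and $\mathbf Q$ be the laws of the paths $(X_0,\dots,X_{j_*})$ with kernels $P$ and $Q$, both started from $\mu_s$. Put $H_i=\mathsf H^2(P_{X_{i-1}},Q_{X_{i-1}})$. Let $R_i$ be the density at $X_i$ of the absolutely continuous part of $Q_{X_{i-1}}$ with respect to $P_{X_{i-1}}$.

Fix $\delta\in(0,1)$, and let $\varsigma$ be the largest $j\le j_*$ with $\sum_{i\le j}H_i\le\delta$. It is a stopping time, because the $H_i$ are predictable. Under $\mathbf P$, the process $\prod_{i\le j\wedge\varsigma}\sqrt{R_i}/(1-H_i)$ is a martingale of mean one. Also $\prod_{i\le\varsigma}(1-H_i)\ge1-\delta$. Hence $\E_{\mathbf P}\prod_{i\le\varsigma}\sqrt{R_i}\ge1-\delta$, so the laws of the two stopped paths are within $\sqrt{2\delta}$ in total variation.

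By stationarity and Markov's inequality, $\mathbf P(\varsigma<j_*)\le\Sigma/\delta$. Taking $\delta=(\epsilon^2/(12K))^2$ gives
\[
\TV(\mathbf P,\mathbf Q)\le\Sigma/\delta+\sqrt{2\delta}\le\epsilon^2/(4K).
\]
Let $\Delta(\theta)\le1$ be the total variation distance between the two path laws started from $\theta$. Then $\int\Delta\,d\mu_s=\TV(\mathbf P,\mathbf Q)$. By (\ref{eq:warm}) and Cauchy--Schwarz,
\begin{equation}\label{eq:paths}
\int\Delta\,d\gamma_\tau\le\Big(K\int\Delta\,d\mu_s\Big)^{1/2}\le\frac\epsilon2 .
\end{equation}
By Theorem \ref{thm:gap}, at time $j_*h\ge t_*$ the diffusion started from $\gamma_\tau$ is within $\frac12\sqrt K\,e^{-\lambda t_*/(2K)}\le\epsilon/2$ of $\mu_s$. This proves the total variation bound.

\subsection*{Step IV: The Risk}

Jensen's inequality under $\mathcal N(\theta,\tau^2I)$ gives $\log Z_*\ge-\beta\,\E L(\theta+\tau\xi)-|\theta|^2/(2\tau^2)$ for every $\theta$. So $Z_*\ge e^{-\beta\tilde L_s^*}$, and for $r>0$,
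\[
\mu_s(L>\tilde L^*_s+r)\le e^{-\beta r}.
\]
Next let $\delta=1/(2+\beta\tilde L^*_s)$. Where $\tilde L>\tilde L_s^*+r$, we have $\tilde L\ge(1-\delta)(\tilde L_s^*+r)+\delta\lambda|\theta|^2/2$. Integrating this Gaussian bound gives
\[
\mu_s(\tilde L>\tilde L^*_s+r)\le e^{\delta\beta\tilde L_s^*-(1-\delta)\beta r}\,\delta^{-D/2}\le e^{1-r/s}\,(2+\beta\tilde L_s^*)^{D/2}.
\]
In each display, choose $r$ so that the right side equals $\epsilon$, and add the total variation error. \qed

\section{Proofs of Corollaries \ref{cor:fixed} and \ref{cor:clip}}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
In the coordinates of Section \ref{sec:tools}, $F(\cdot,w)$ is $\rho$-Lipschitz. \citet{bp} prove that a probability measure proportional to $e^{-U}\gamma$, with $U$ being $\rho$-Lipschitz, is the image of $\gamma$ under a map with Lipschitz constant $e^{\rho^2/2+2\rho}$. Hence $C_P(\mu_w)\le e^{\rho^2+4\rho}$.

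The coordinates of $z=\tau u\varphi$ are independent and symmetric, and $\sigma-\sigma(0)$ is odd. So $a^\top(\sigma(z)-\sigma(0))$ has second moment at most $(M_D|a|\tau B)^2$. The logistic loss is $1$-Lipschitz, so $\E_uF$ is within $\rho$ of $F(0,w)$, which does not depend on $w$. Gaussian concentration gives $\E_ue^{\pm(F-\E_uF)}\le e^{\rho^2/2}$. Thus we may take $\bar Z\bar R\le e^{\rho^2+2\rho}$, and Lemma \ref{lem:rough} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clip}]
The two runs agree until a sample with $|\varphi(W^j,x)|\ge B$ is drawn. Let $\pi(\theta)=\Pr_x(|\varphi(W,x)|\ge B)$, and let $\mathcal A$ be the set of paths with $b\sum_{j<j_*}\pi(\theta^j)>\epsilon/2$. In the run on $\bar\varphi$, the probability of drawing such a sample at a step where the running sum is at most $\epsilon/2$ is at most $\epsilon/2$. It remains to bound the probability of $\mathcal A$.

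For the stationary diffusion observed at multiples of $h$, Markov's inequality bounds it by $\frac{2bj_*}{\epsilon Z_*}\int\pi\,d\gamma_\tau\le\epsilon^2/K$. By (\ref{eq:warm}), it is at most $\epsilon$ for the diffusion started from $\gamma_\tau$. By (\ref{eq:paths}), it is at most $3\epsilon/2$ for SGD.
\end{proof}

\section{Proof of Proposition \ref{prop:lsi}}\label{app:lsi}

We use the coordinates of Section \ref{sec:tools}. Below, $c$ and $C$ are positive constants independent of a large parameter $r$. Since $\ell(\cdot,y)$ has a non-zero subgradient, there is a unit vector $\mathbf v$ with $\beta\ell(\tau Bu,y)\ge c\langle u,\mathbf v\rangle-C$ for all $u\in\R^k$.

Take $p=N=1$ and one data point with label $y$. Let $\varphi=B$ for $w\le r$, let $\varphi=0$ for $w\ge r+1/r$, and interpolate linearly. The total mass of $\nu$ is at least $\exp(-\int F\,d\gamma)\ge c$. Let $\chi_r$ be the function that rises linearly from $0$ at $r-1/r$ to $1$ at $r$, and is constant on either side. Put
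\[
f(u,w)=\chi_{\sqrt r}(\langle u,\mathbf v\rangle)\,\chi_r(w),\qquad m_r=\bar\Phi(\sqrt r)\,\bar\Phi(r).
\]
For $t\ge1$, the tails $\bar\Phi(t\pm1/t)$ are within constant factors of $\bar\Phi(t)$. Also $F\ge c\sqrt r-C$ wherever $\partial_wf\ne0$, and $F=\beta\ell(0,y)$ for $w\ge r+1/r$. Hence
\[
\int f^2d\nu\ge c\,m_r,\qquad\int|\nabla_uf|^2d\nu\le Cr\,m_r,\qquad\int|\partial_wf|^2d\nu\le Cr^2e^{-c\sqrt r}\,m_r .
\]
So $\E_\mu|\nabla f|^2\le Cr\,\E_\mu f^2$. On the other hand $\mu(f\neq0)\le Ce^{-r^2/2}$, and Jensen's inequality gives
\[
\mathrm{Ent}_\mu(f^2)\ge\E_\mu f^2\cdot\log\frac1{\mu(f\ne0)}\ge\Big(\frac{r^2}2-C\Big)\E_\mu f^2 .
\]
The log-Sobolev constant of this net is therefore at least $cr$, and $r$ is arbitrarily large. \qed

\end{document}
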